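# Haar Cycle Spinning with K Shifts Gives K-Fold Super-Resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cycle spinning replaces the ℓ₁-norm of orthogonal wavelet coefficients by its average over shifts. We determine the effect of this average on resolution. Suppose that a step function with well-separated jumps is observed through its frequencies up to M. With Haar wavelets and an odd number K of equispaced shifts, the worst-case L¹ error has exact order 1/(KM). With all shifts, recovery is exact and stable. With any other Daubechies wavelet, the error has order 1/M whatever the shifts. In every dimension, the separable Haar transform with all shifts exactly recovers any image that is constant on the cells of an unknown, well-separated rectangular grid. This includes a checkerboard that total-variation minimization cannot recover from any finite band of frequencies.**

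***Index Terms*—Cycle spinning, linear inverse problems, super-resolution, wavelet regularization.**

## I. Introduction

In deblurring, one seeks a real signal $x$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ from data

$$y=Hx+n, \tag{1}$$

where $n$ is noise and the convolution $H$ attenuates or removes high frequencies. Let $W$ be a periodized orthonormal wavelet transform over all levels, and let $\tau_sz=z(\cdot-s)$. We study the estimator

$$\hat x\in\arg\min_{z\in L^2}\Big\{\tfrac12\|y-Hz\|_2^2+\lambda R(z)\Big\},\qquad R(z)=\int\|W\tau_sz\|_1\,d\pi(s), \tag{2}$$

where $\lambda>0$ and $\pi$ is a probability measure on shifts. A point mass gives ordinary wavelet regularization.

Cycle spinning originated in denoising [2]. In inverse problems [3], it is commonly implemented by changing the shift at each step of an iterative thresholding algorithm. Kamilov, Bostan, and Unser [1] identified the discrete form of (2) as the cost that this iteration minimizes. Their result leaves open why the minimizer is a better reconstruction, and by how much. Function spaces do not explain it, since for Haar and Daubechies wavelets all the regularizers in (2) are equivalent norms on the Besov space $B^{1/2}_{1,1}$.

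The case of a single Haar level is understood, because its shift average is total variation (TV) [4], [5]. TV minimization recovers separated jumps exactly from low frequencies [6]. Anisotropic TV does the same for images with axis-parallel edges, under a sign-consistency condition on the jumps [7]. These results do not cover the full transform, in which the TV term has vanishing weight as the grid is refined. For several Haar levels, Vaiter et al. [8] interpreted the regularizer as a multiscale TV and tested an identifiability criterion numerically. Genzel et al. [9] bounded the number of Gaussian measurements for redundant frames. For one basis, the number of wavelet coefficients that can be computed stably from Fourier samples is proportional to the bandwidth [10].

We show that averaging over shifts removes this bandwidth limit for Haar wavelets, at a rate proportional to the number of shifts. We also show that it cannot do so for wavelets with two or more vanishing moments.

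## II. Main Results

The wavelet $\psi$ is assumed real, bounded, and compactly supported, with $\|\psi-\tau_s\psi\|_1\le C|s|^{1/2}$. All Daubechies wavelets, including Haar, qualify [11]. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\psi$.

We write $R_K$ when $\pi$ is uniform on $\{k/K\}_{k=0}^{K-1}$, and $R_\infty$ when $\pi$ is uniform on $\mathbb T$. As in [12], we take $K$ odd, so that the shifts remain distinct at every dyadic level. Let $P_M$ be the projection onto frequencies $|k|\le M$, where $M\ge1$. The noiseless form of (2) is

$$\min_z R(z)\quad\text{subject to}\quad P_Mz=P_Mx. \tag{3}$$

Both problems have solutions, since $R$ is weakly lower semicontinuous and dominates the $L^2$-norm.

**Theorem 1:** Let $\psi$ be the Haar wavelet, and let $K$ be odd or infinite. There is an absolute constant $C_0$ with the following property. Let $x$ be a step function with total variation $V>0$ whose jumps are at least $C_0/M$ apart. Put $\varphi(r)=\min(r^2/V,\,r/M)$. Then, for every $z\in L^2$,

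$$cM^{3/2}\varphi(\|z-x\|_1)\le R_K(z)-R_K(x)+CM^{3/2}\|P_M(z-x)\|_2+\frac{CV}{K^2\sqrt M}. \tag{4}$$

In particular, every solution of (3) satisfies

$$\|\hat x-x\|_1\le\frac{CV}{KM}, \tag{5}$$

and $\hat x=x$ when $K=\infty$. If $|\hat H(k)|\ge\gamma>0$ for $|k|\le M$, $\|n\|_2\le\varepsilon\le1$, and $\lambda=\varepsilon$, then every solution of (2) satisfies

$$\|\hat x-x\|_1\le\frac{CV}{KM}+C(V,M,\gamma)\sqrt\varepsilon. \tag{6}$$

Finally, suppose that $x$ and $z$ are constant on $N=2^J\ge M$ pixels and that $\pi$ is uniform on the $N$ pixel shifts. Then (4) holds for this regularizer without its last term.

The last statement concerns the finite-dimensional regularizer of [1]. It gives exact recovery from a number of frequencies that does not depend on $N$.

The next theorem shows that (5) is sharp and that the choice of wavelet matters. It applies to the set of all possible outputs, so neither tuning $\lambda$ nor preprocessing the data can circumvent it. Let $x_t$ be the indicator of $[t,t+\frac12)$.

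**Theorem 2:** Let $\mathcal S$ consist of all solutions of (3), and of (2) with $H=P_M$, over all data and all $\lambda>0$.

(a) For the Haar wavelet and $R=R_K$ with $K$ odd,
$$\int_0^1\inf_{z\in\mathcal S}\|z-x_t\|_1\,dt\ge\frac{c}{KM}.$$

(b) If $\Psi(t)=\int_{-\infty}^t\psi$ takes both signs, then, for every $\pi$,
$$\int_0^1\inf_{z\in\mathcal S}\|z-x_t\|_1\,dt\ge\frac cM.$$

(c) For every $\psi$, every $\pi$, and every $x$ of total variation $V$, all solutions of (3) satisfy $\|\hat x-x\|_1\le CV/M$.

Two vanishing moments imply $\int\Psi=0$. Thus (b) covers all Daubechies wavelets except Haar.

Exact recovery extends to images, with no condition on the signs of the jumps.

**Theorem 3:** On $\mathbb T^d$, let $W$ be the tensor product of $d$ one-dimensional Haar transforms. Let $\pi$ be uniform on $\mathbb T^d$, and let $P_M$ retain the frequencies in $[-M,M]^d$. Partition each coordinate circle into intervals of length at least $C_0/M$, with $C_0$ as in Theorem 1. Then every $x$ that is constant on the resulting boxes is the unique solution of (3).

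The proofs are in the Appendix.

## III. Examples

We give two analytic examples, which correspond to the comparisons made numerically in [1].

The first is Gaussian deblurring, with $\hat H(k)=e^{-\sigma^2k^2}$. For each $\lambda$, take the worst $L^1$ error of a solution of (2) over the signals $x_t$ and the noise $\|n\|_2\le\varepsilon$. Let $\mathcal E(\varepsilon)$ be the infimum of this quantity over $\lambda$.

**Corollary 1:** For small $\varepsilon$, with constants that also depend on $\sigma$:

- $\mathcal E(\varepsilon)\le C\sqrt\varepsilon$ for Haar wavelets with all shifts;
- $\mathcal E(\varepsilon)\ge c/(K\sqrt{\log(1/\varepsilon)})$ for Haar wavelets with $R=R_K$ and $K$ odd;
- $\mathcal E(\varepsilon)\ge c/\sqrt{\log(1/\varepsilon)}$ for the wavelets of Theorem 2(b), with any shifts.

Cycle spinning thus turns a logarithmic rate into a polynomial one.

The second example is the checkerboard $x(t_1,t_2)=\chi(t_1)\chi(t_2)$, where $\chi=2x_0-1$. By Theorem 3, it is recovered exactly once $M\ge2C_0$. TV behaves differently.

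**Proposition 1:** For no $M$ does this checkerboard minimize isotropic or anisotropic TV subject to $P_Mz=P_Mx$.

## IV. Conclusion and Future Work

For Haar wavelets, $K$ equispaced shifts improve the resolution of jumps by a factor of order $K$, and all shifts give exact recovery. For wavelets with two or more vanishing moments, shifts improve it by at most a constant factor.

Several questions remain open. Our constant $C_0$ is large. Theorem 2(a) does not exclude a better irregular choice of $K$ shifts. Wavelets other than Haar whose primitive has one sign are not classified. Theorem 3 treats noiseless data, axis-parallel edges, and the fully separable transform. Finally, our results concern minimizers and do not bound the number of iterations needed to reach them.

## V. Appendix

### A. Useful Facts from Approximation Theory

Write $\operatorname{Var}(g)$ for total variation and $\omega(g,s)=\sup_{|t|\le s}\|g-\tau_tg\|_1$. We use two classical kernels [13].

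- The Jackson kernel $J_M$ is a nonnegative trigonometric polynomial of degree at most $M$. It has unit mass and $\int_{-1/2}^{1/2}|t|J_M\le C/M$.
- The de la Vallée Poussin kernel $\mathcal V_M$ has Fourier coefficients in $[0,1]$, equal to $1$ for $|k|\le M$. It satisfies $\|\mathcal V_M'\|_1\le CM$ and $\|\mathcal V_M''\|_1\le CM^2$.

Let $\mu$ be the uniform probability on a grid of spacing $\eta$. Let $g$ be absolutely continuous, with piecewise-linear interpolant $Ig$. Then

$$\Big|\int g\,d\mu-\int g\Big|\le\eta\operatorname{Var}(g),\qquad \|g-Ig\|_1\le2\eta\,\omega(g',\eta),\qquad \|Ig\|_1\le\int|g|\,d\mu\le2\|Ig\|_1. \tag{7}$$

These bounds are checked cell by cell. For the second, $(g-Ig)'$ is $g'$ minus its cell average, so the error on a cell is at most the integral of $|g'(s)-g'(t)|$ over pairs of points of that cell.

Split $R(z)=|\int z|+\sum_{j\ge0}R^{(j)}(z)$ by wavelet level. Since $\psi$ and $\Psi$ are bounded and compactly supported,

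$$R^{(j)}(g)\le C\min\{2^{j/2}\|g\|_1,\ 2^{-j/2}\operatorname{Var}(g)\}. \tag{8}$$

Every basis function $g$ has $\omega(g,s)\le C\sqrt s$, and hence $\|g-J_M*g\|_1\le C/\sqrt M$. Expanding $e$ in each shifted basis gives
$$\|e\|_1\le\|P_Me\|_2+CR(e)/\sqrt M.$$
We now use the usual null-space argument [14]. For any integer $m\ge0$, the triangle inequality gives
$$R(x+e)-R(x)\ge R(e)-2\Big|\int e\Big|-2\sum_{j<m}R^{(j)}(e)-2\sum_{j\ge m}R^{(j)}(x).$$
Take $2^m$ comparable to a small multiple of $M$, or $m=0$ if $M$ is bounded. By (8),

$$c\sqrt M\|e\|_1\le R(x+e)-R(x)+C\sqrt M\|P_Me\|_2+C\operatorname{Var}(x)/\sqrt M. \tag{9}$$

### B. General Model

In Sections B–D, $\psi$ is the Haar wavelet. We index levels by the half-width $a\in\{\frac12,\frac14,\dots\}$. Put $\beta_a(t)=a^{-1}(1-|t|/a)_+$, $\Delta_a=\tau_a-2+\tau_{-a}$, and

$$f_az(u)=a^{-2}\Big(\int_u^{u+a}z-\int_{u-a}^uz\Big)=(\beta_a*z')(u).$$

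As in [8], the regularizer is a weighted sum of smoothed total variations:

$$R_K(z)=\Big|\int z\Big|+\sum_ac_a\int|f_az|\,d\mu_a,\qquad c_a=\sqrt{a/8}. \tag{10}$$

Here $\mu_a$ is uniform on the grid $a+(2a/K)\mathbb Z$ for odd $K$, and is Lebesgue measure for $K=\infty$. By (8), $R_\infty$ is bounded on the Haar basis. Hence $R_\infty\le CR$ for every $\pi$.

We allow arbitrary weights $w_a\in[\sqrt a/16,\sqrt a]$. Let $\Omega$ consist of one atom of unit mass and the circles $\{a\}\times\mathbb T$. Define the function
$$Az=\Big(\int z,\ (w_af_az)_a\Big)$$
on $\Omega$. Unmarked norms of functions are $L^1$-norms, and $\|g\|_E=\int_E|g|$.

Let $Q\ge8$ be a power of two, to be fixed in Lemma 1. Choose dyadic numbers $b,\delta,\ell$ and the constant $C_0$ by
$$Q\le Mb<2Q,\qquad\delta=Qb,\qquad\ell=Q\delta,\qquad C_0=16Q^3.$$
Let $t_1,\dots,t_p$ be points of $\mathbb T$ with gaps at least $C_0/M>8\ell$. Let $\operatorname{dist}(u)$ be the distance from $u$ to these points. We partition $\Omega$ into:

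- the coarse part $\Omega_c$, which consists of the atom and the levels $a>\ell$;
- the cones $\Gamma_i=\{(a,u):a\le\ell,\ |u-t_i|\le a\}$;
- the remainder $\Omega_0$.

If $x$ is a step function with jumps $\alpha_i$ at the $t_i$, then $Ax$ vanishes on $\Omega_0$ and equals $\alpha_iw_a\beta_a(u-t_i)$ on $\Gamma_i$. In particular, it has one sign on each cone.

We use the $L^1$-contraction
$$\Pi g=\Big(g|_{\Omega_c},\ \big(\textstyle\int_{\Gamma_i}g\big)_i\Big)$$
and the following subset of $\Omega_0$:
$$\Omega_*=\{(\delta,u):\operatorname{dist}(u)>\delta\}\cup\{(a,u):a<b,\ \operatorname{dist}(u)>\delta/4\}.$$
For $e\in L^2$, let $U$ be the mean-zero primitive of $e-\int e$. Then $f_ae=a^{-2}\Delta_aU$.

### C. Main Technical Lemmas

The first lemma is a null-space property in operator form, in the spirit of the exact recovery condition of [15]. Its linearity is what allows us to pass to higher dimensions.

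**Lemma 1:** For a sufficiently large absolute $Q$, there are bounded linear maps $L,L',\Lambda,\Lambda'$ such that, for $e\in L^2$,

$$(\Pi-L)Ae=\Lambda P_Me\qquad\text{if }\|Ae\|<\infty, \tag{11}$$

$$U=L'(Ae|_{\Omega_*})+\Lambda'P_Me\qquad\text{if }\|Ae\|_{\Omega_*}<\infty, \tag{12}$$

and, for all $g\in L^1(\Omega)$,

$$\|Lg\|\le\|g\|_{\Omega_0}-\tfrac12\|g\|_{\Omega_*}. \tag{13}$$

Moreover, $\|L'\|_{1\to1}\le CM^{-3/2}$, $\|\Lambda\|_{2\to1}\le CM^{3/2}$, and $\|\Lambda'\|_{2\to1}\le C$.

*Proof:* Within this proof, constants do not depend on $Q$. Put $g=Ae|_{\Omega_*}$ and $B=\beta_b*U$. Note that $\Delta_aU$ is level $a$ of $Ae$ multiplied by $a^2/w_a\le16a^{3/2}$.

*Step 1: $U$ away from the jumps.* The refinement equation $\beta_{2a}-\beta_a=\frac14\Delta_a\beta_a$ gives
$$U=B-\tfrac14\sum_{a<b}\beta_a*\Delta_aU.$$
On $\{\operatorname{dist}>\delta/2\}$, this sum involves only $g$. Hence the restriction $U_{\rm far}$ of $U$ to that set satisfies

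$$U_{\rm far}=F_1g+F_2B,\qquad\|F_1\|\le Cb^{3/2},\quad\|F_2\|\le1, \tag{14}$$

for linear maps $F_1,F_2$ between $L^1$ spaces.

*Step 2: $U$ near the jumps.* A wavelet of level $\delta$ that just misses a jump gives access to $U$ next to that jump. For $0<s\le\delta/2$,
$$U(t_i\pm s)=\Delta_\delta U(t_i\pm(s+\delta))+2U(t_i\pm(s+\delta))-U(t_i\pm(s+2\delta)).$$
The right side involves only $g$ and $U_{\rm far}$. Thus $U=F_3g+F_4B$, with $\|F_3\|\le C\delta^{3/2}$ and $\|F_4\|\le C$. Next,

$$B=\beta_b*J_M*U+F_5U,\qquad\|F_5\|\le\|\beta_b-J_M*\beta_b\|_1\le C/Q. \tag{15}$$

The first term is linear in $P_Me$ and has $L^1$-norm at most $\|P_Me\|_2$. For large $Q$, we invert $\mathrm{Id}-F_4F_5$ by a Neumann series. This proves (12), with $\|L'\|\le C\delta^{3/2}$ and $\|\Lambda'\|\le C$.

*Step 3: level $\delta$ in $\Pi Ae$.* Let $I_i=[t_i-\delta,t_i+\delta]$. This level contributes to $\int_{\Gamma_i}Ae$ the number
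$$w_\delta\delta^{-2}\Big(\int_{\delta<|t-t_i|<2\delta}U-\int_{I_i}U\Big).$$
We have
$$\int_{I_i}U=\int_{I_i}B+\int(1_{I_i}-\beta_b*1_{I_i})\,U,$$
and the last integrand is supported within $b$ of the endpoints of $I_i$. The vector of contributions is therefore a linear function of $(U_{\rm far},B)$ with norm at most $C\delta^{-3/2}$. Substitute (14), (15), and (12) in turn. The result is a map of $g$ with norm at most
$$C\delta^{-3/2}(b^{3/2}+\delta^{3/2}/Q)\le C/Q,$$
plus a map of $P_Me$ with norm at most $C\delta^{-3/2}$.

*Step 4: the other levels.* For $a\le\ell$ with $a\ne\delta$, set $\rho=\delta/8$ if $a<b$, and $\rho=\ell$ otherwise. Choose $0\le q_{i,a}\le1$ equal to $1$ within $\rho$ of $t_i$, supported within $2\rho$ of $t_i$, and with $|q_{i,a}''|\le C\rho^{-2}$. Level $a$ contributes to $\int_{\Gamma_i}Ae$ the number
$$w_aa^{-2}\int(\Delta_aq_{i,a})\,U-\int_{\operatorname{dist}>a}q_{i,a}\,w_af_ae.$$
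Summed over $a$, the second terms define a contraction of $Ae|_{\Omega_0\setminus\Omega_*}$.

For fixed $a$, the functions $\Delta_aq_{i,a}$ have disjoint supports and are bounded by $Ca^2\rho^{-2}$. The first terms, together with the coarse coefficients $(w_aa^{-2}\Delta_aU)_{a>\ell}$, thus define a map of $U$ with norm at most
$$C(b^{1/2}\delta^{-2}+\ell^{-3/2})\le C\delta^{-3/2}Q^{-1/2}.$$
We substitute (12) into this map. The remaining coordinate $\int e$ is a function of $P_Me$.

Collecting terms gives (11), with $\|\Lambda\|\le C\delta^{-3/2}$ and, for every $h\in L^1(\Omega)$,
$$\|Lh\|\le\|h\|_{\Omega_0\setminus\Omega_*}+CQ^{-1/2}\|h\|_{\Omega_*}.$$
Fix $Q$ so that $CQ^{-1/2}\le\frac12$. Then $b$, $\delta$, and $\ell$ are all comparable to $1/M$, and the stated bounds follow. ∎

Now let $x$ be as in Theorem 1, and let $z=x+e$ with $\|Ae\|<\infty$. Put $\zeta=\|P_Me\|_2$, $m_a=\|f_az\|_1$, and
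$$E_a=w_a(m_a-V)_+,\qquad T=\sum_{a\le\ell}E_a,\qquad D=\sum_{a\le\ell}w_a(m_a-V)-\|Ae\|_{\Omega_c}.$$

**Lemma 2:** For $0<s\le\ell$,

$$\omega(z,s)\le C\Big(Vs+\sum_{a<2s}\sqrt a\,E_a\Big). \tag{16}$$

Moreover,

$$c\big(T+M^{3/2}\varphi(\|e\|_1)\big)\le D+CM^{3/2}\zeta. \tag{17}$$

*Proof:* Let $k_a=a^{-1}1_{[0,a]}$. Then $\|(k_{2a}-k_a)*z\|_1=am_a/2$ and $\|(k_a*k_a*z)'\|_1=m_a$. For dyadic $s$, telescoping gives $\|z-k_s*k_s*z\|_1\le\sum_{a<s}am_a$. Hence $\omega(z,s)\le2\sum_{a\le s}am_a$. Rounding $s$ up to a dyadic number proves (16).

Since $Ax$ vanishes on $\Omega_0$ and has one sign on each cone, (11) and (13) give
$$D\ge\|Ae\|_{\Omega_0}-\|\Pi Ae\|\ge\tfrac12\|Ae\|_{\Omega_*}-CM^{3/2}\zeta.$$
Test $f_az$ against the cutoffs of Step 4 with $\rho=\ell$. This gives $m_a\ge V-C\ell^{-2}\|U\|_1$ for every $a\le\ell$. Also, $\|Ae\|_{\Omega_c}\le\zeta+C\ell^{-3/2}\|U\|_1$. Thus $T\le D+\zeta+CM^{3/2}\|U\|_1$.

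Set $G=D+C_1M^{3/2}\zeta$, with $C_1$ a large constant. By (12),

$$T+M^{3/2}(\|U\|_1+\zeta)\le CG. \tag{18}$$

For $s\le1/M$, use (16), (18), and $\omega(x,s)\le Vs$ to obtain
$$\|e\|_1\le\|k_s*e\|_1+\omega(e,s)\le\zeta+\frac{2\|U\|_1}{s}+C(Vs+\sqrt s\,T)\le C_2\Big(\frac{G}{M^{3/2}s}+Vs\Big).$$
For $e\neq0$, the choice $s=\min\{1/M,\ \|e\|_1/(2C_2V)\}$ yields $G\ge cM^{3/2}\varphi(\|e\|_1)$. Together with (18), this proves (17). ∎

### D. Proof of Theorem 1

We may assume that the regularizer is finite at $z$. Then $\|Ae\|$ and $T$ are finite.

*All shifts.* With $w_a=c_a$, we have $R_\infty(z)-R_\infty(x)\ge D$. Thus (17) proves (4).

*Odd $K$.* For bounded $K$, (4) follows from (9). We may therefore take $K$ larger than an absolute constant. Keep $w_a=c_a$, let $\eta=2a/K$, and note that $(f_az)'=a^{-2}\Delta_az$. For $a>\ell$, (7) gives
$$\int|f_ae|\,d\mu_a\le\|f_ae\|_1+\frac{8\|e\|_1}{aK}.$$
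For $a\le\ell$, apply (7) to $f_az$ and to the hats $\beta_a(\cdot-t_i)$:
$$\int|f_az|\,d\mu_a\ge m_a-8\eta a^{-2}\omega(z,\eta),\qquad\int|f_ax|\,d\mu_a\le V(1+CK^{-2}).$$
By (16),
$$\sum_{a\le\ell}c_a\eta a^{-2}\omega(z,\eta)\le\frac CK\sum_{a\le\ell}a^{-1/2}\Big(\frac{Va}K+\sum_{a'<4a/K}\sqrt{a'}\,E_{a'}\Big)\le\frac{CV}{K^2\sqrt M}+\frac{CT}{K^{3/2}}.$$
Consequently,
$$R_K(z)-R_K(x)\ge D-\frac{CT}{K^{3/2}}-\frac{CV}{K^2\sqrt M}-\frac{C\sqrt M\|e\|_1}{K}.$$
Write $Y=M^{3/2}\varphi(\|e\|_1)$. The quantity $\sqrt M\|e\|_1/K$ equals $Y/K$ if $\|e\|_1\ge V/M$. Otherwise it equals $\big(YV/(K^2\sqrt M)\big)^{1/2}$. For large $K$, (17) and the arithmetic–geometric mean inequality absorb the terms in $T$ and $\|e\|_1$. This proves (4).

*Pixel shifts.* Formula (10) now runs over $a\ge1/N$, with $\mu_a$ uniform on the pixel grid. Each $f_az$ is linear between grid points, so (7) gives
$$m_a\le\int|f_az|\,d\mu_a,\qquad\int|f_ae|\,d\mu_a\le2\|f_ae\|_1.$$
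The finest term satisfies
$$c_{1/N}\operatorname{Var}(z)\ge(1-2^{-1/2})\sum_{a\le1/N}c_am_a.$$
At the levels $a\le\ell$, these lower bounds are equalities for $z=x$. Hence $R(z)-R(x)\ge D$ for the weights
$$w_a=\begin{cases}2c_a,&a>\ell,\\ c_a,&1/N<a\le\ell,\\ (1-2^{-1/2})c_a,&a\le1/N.\end{cases}$$
These weights are admissible, so (17) applies.

*Consequences.* The inequality $\varphi(r)\le s$ implies $r\le\sqrt{Vs}+Ms$. Thus (4) gives (5). For (6), let $e=\hat x-x$. Comparing the costs of $\hat x$ and $x$ gives
$$R_K(\hat x)-R_K(x)\le\varepsilon-\|He\|_2^2/(4\varepsilon).$$
Since $\zeta\le\|He\|_2/\gamma$, the right side of (4) is at most $(1+CM^3\gamma^{-2})\varepsilon+CV/(K^2\sqrt M)$. This proves (6). ∎

### E. Proof of Theorem 2

Part (c) follows from (9).

For $\kappa\ge1$, let $\mathcal Z(\kappa)$ be the set of $z$ at which $R$ has a Lipschitz subgradient $v$ with $\|v'\|_\infty\le\kappa$. Every subgradient satisfies $|\langle v,g\rangle|\le R(g)$. Applying (8) to translates of $\mathcal V_M'$ gives

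$$\|(\mathcal V_M*v)'\|_\infty\le CM^{3/2}. \tag{19}$$

Each $z\in\mathcal S$ has a subgradient that is a trigonometric polynomial of degree at most $M$. For (2), it is $P_M(y-P_Mz)/\lambda$. For (3), take a subgradient of the value function, which is finite and convex on the range of $P_M$. Thus $\mathcal S\subset\mathcal Z(CM^{3/2})$. It suffices to prove (a) and (b) with $\mathcal Z(\kappa)$ in place of $\mathcal S$ and $\kappa^{2/3}$ in place of $M$.

Let $z\in\mathcal Z(\kappa)$, $r=\|z-x_t\|_1$, and $S=\frac12(\tau_h+\tau_{-h})$. We have $|Sv-v|\le\kappa h$. Taylor's formula for a primitive of $v$ at the two jumps gives $|\langle Sv-v,x_t\rangle|\le\kappa h^2$. Therefore

$$R(z)-R(Sz)\le\langle v-Sv,z\rangle\le\kappa h^2+\kappa hr. \tag{20}$$

By convexity, any level of $R$ that is invariant under $\tau_h$ contributes nonnegatively to the left side.

*Part (b).* Since $\Psi$ is continuous and takes both signs, there is a positive $s\in2^{-m}\mathbb Z$, for some $m\ge1$, such that
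$$\theta=\|\Psi\|_1-\tfrac12\|\tau_s\Psi+\tau_{-s}\Psi\|_1>0.$$
Take $h=s2^{-j}$. The levels $i\ge j+m$ are invariant under $\tau_h$, whatever $\pi$ is. By (8) and (20),
$$\sum_{i<j+m}\big[R^{(i)}(x_t)-R^{(i)}(Sx_t)\big]\le\kappa h^2+(\kappa h+C2^{j/2})\,r.$$
Take the infimum over $z$ and integrate over $t$. Integration averages each level over all shifts, so each term on the left becomes nonnegative. Once $j$ is large enough that the two jumps do not interact, the term $i=j$ becomes $2\theta2^{-j/2}$. Choose the least such $j$ with $\kappa s^22^{-3j/2}\le\theta$. The mean distance is then at least $c2^{-j}\ge c\kappa^{-2/3}$.

*Part (a).* Let $a\le1/8$ be the largest dyadic number with $\kappa a^{3/2}\le1$. Set $h=a/K$, and let $t$ be an odd multiple of $h$. The levels $a'<a$ of (10) are invariant under $\tau_h$. By convexity, the left side of (20) is at least $\sum_{a'\ge a}X_{a'}(z)$, where
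$$X_{a'}(z)=c_{a'}\int\big(|f_{a'}z|-S|f_{a'}z|\big)\,d\mu_{a'}.$$

We first compute these terms at $x_t$. For $a'>a$, the grid of $\mu_{a'}$ lies in $2h\mathbb Z$. The piecewise-linear function $|f_{a'}x_t|$ has its breakpoints in $t+2a\mathbb Z$, which consists of odd multiples of $h$. Hence $X_{a'}(x_t)=0$.

For $a'=a$, the grid consists of the odd multiples of $h$, each with mass $2h$. The only breakpoints on it are the peaks at $t$ and $t+\frac12$. At each of them the slope changes by $-2/a^2$. Hence
$$X_a(x_t)=4c_ah^2/a^2=\sqrt{2a}/K^2.$$

To compare $z$ with $x_t$, put $F=f_{a'}x_t$ and $g=f_{a'}(z-x_t)$. Then $\|g\|_\infty+\operatorname{Var}(g)\le5r/a'^2$. Almost everywhere,
$$\big|(|F+g|-|F|)'\big|\le|g'|+2|F'|\,1_{\{|F|\le\|g\|_\infty\}}.$$
Since $F$ has a bounded number of monotone pieces, $\operatorname{Var}(|F+g|-|F|)\le Cr/a'^2$. Applying the first bound of (7) on the grid and its two translates gives
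$$|X_{a'}(z)-X_{a'}(x_t)|\le\frac{Cr}{K\sqrt{a'}}.$$
Summing over $a'\ge a$ and using (20), we find
$$\frac{\sqrt{2a}}{K^2}\le\frac{\sqrt a}{K^2}+\frac{Cr}{K\sqrt a}.$$
Thus $r\ge ch$ at every odd multiple $t$ of $h$. The distance from $x_t$ to $\mathcal Z(\kappa)$ is $2$-Lipschitz in $t$. Its mean is therefore at least a constant multiple of $h$, and $h\ge c\kappa^{-2/3}/K$. ∎

### F. Proof of Theorem 3

Take $w_a=c_a$. The shift average factors over the coordinates, so $R(z)=\|A^{\otimes d}z\|$ in $L^1(\Omega^d)$. We apply Lemma 1 in each coordinate with its own partition, and suppress this dependence in the notation. For $\mathcal I\subset\{1,\dots,d\}$, let $\Omega^{\mathcal I}$ be the set of $\xi\in\Omega^d$ such that $\xi_k\in\Omega_0$ exactly when $k\in\mathcal I$.

In one dimension, $Ax$ is obtained from $\Pi Ax$ by a fixed $L^1$-isometry, which spreads each cone integral over its cone with a nonnegative profile. Taking tensor products shows that $A^{\otimes d}x$ is supported in $\Omega^\emptyset$ and that $\|\Pi^{\otimes d}A^{\otimes d}x\|=R(x)$.

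Let $P_Me=0$, $R(e)<\infty$, and $g=A^{\otimes d}e$. Then

$$R(x+e)-R(x)\ge\sum_{\mathcal I\ne\emptyset}\|g\|_{\Omega^{\mathcal I}}-\|\Pi^{\otimes d}g\|. \tag{21}$$

The tensor product of the identities (11) holds for every shifted tensor Haar function. For almost every shift, $e$ has an absolutely summable expansion in these functions, and $R$ is bounded on them. The identity therefore holds for $e$, which gives $(\Pi-L)^{\otimes d}g=0$. Expanding it yields
$$\Pi^{\otimes d}g=\sum_{\mathcal I\ne\emptyset}(-1)^{|\mathcal I|+1}L_{\mathcal I}\,g,$$
where $L_{\mathcal I}$ applies $L$ in the coordinates of $\mathcal I$ and $\Pi$ in the others. By (13) and Fubini's theorem, for each $k\in\mathcal I$,
$$\|L_{\mathcal I}\,g\|\le\|g\|_{\Omega^{\mathcal I}}-\tfrac12\|g\|_{\Omega^{\mathcal I}\cap\{\xi_k\in\Omega_*\}}.$$
With (21), this proves $R(x+e)\ge R(x)$.

Suppose that equality holds. Then $g(\xi)=0$ whenever some $\xi_k\in\Omega_*$, first almost everywhere and then everywhere by continuity. Let $\mathcal N_k$ be the space of functions in $L^2(\mathbb T)$ whose coefficients vanish on the set $\Omega_*$ of coordinate $k$. By (12), $P_M$ is injective on $\mathcal N_k$, which is therefore finite-dimensional.

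Pairing $e$ with any tensor Haar function in the other $d-1$ variables gives an element of $\mathcal N_k$. Hence $e\in\mathcal N_1\otimes\dots\otimes\mathcal N_d$. The $d$-dimensional $P_M$ is injective on this space, so $e=0$. ∎

### G. Proofs for Section III

*Proof of Corollary 1:* The upper bound is (6) with $K=\infty$ and $M=\lceil2C_0\rceil$.

Suppose that $\lambda\ge\varepsilon^3$, and take $n=0$. A minimizer has the subgradient $v=H(y-H\hat x)/\lambda$, and $\|y-H\hat x\|_2\le\|y\|_2\le1$. Thus
$$\|(v-\mathcal V_M*v)'\|_\infty\le\lambda^{-1}\sum_{|k|>M}2\pi|k|e^{-\sigma^2k^2}\le1$$
for some $M\le C\sqrt{\log(1/\varepsilon)}$. By (19), all minimizers lie in $\mathcal Z(CM^{3/2})$. The lower bounds of Section E apply.

Suppose instead that $\lambda<\varepsilon^3$. Let $k$ be the least positive integer with $\hat H(k)\le\varepsilon$. For small $\varepsilon$, we have $\hat H(k)\ge\varepsilon^{1.1}$. Take $n=Hg$ with $g=\cos(2\pi k\,\cdot)$. Comparing costs with $x_t+g$ and using (8) gives
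$$\|H(\hat x-x_t-g)\|_2^2\le C\varepsilon^3\sqrt k.$$
The $k$th Fourier coefficient of $\hat x-x_t$ therefore tends to $1/2$. Hence $\|\hat x-x_t\|_1\ge1/4$ for small $\varepsilon$. ∎

*Proof of Proposition 1:* If $x$ were a minimizer, TV would have a trigonometric-polynomial subgradient $v$ at $x$, as in Section E. Apply $S=\frac12(\tau_h+\tau_{-h})$ in the first variable. Then
$$\mathrm{TV}(x)-\mathrm{TV}(Sx)\le\langle v-Sv,x\rangle=O(h^2).$$
For either form of TV, however, $\mathrm{TV}(x)=8$ and $\mathrm{TV}(Sx)=8-16h$ when $0<h<1/4$. This is a contradiction as $h\to0$. ∎
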